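# Sticky Prices and the Walrasian Limit of Stochastic Non-Tâtonnement Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** I prove a Walrasian limit theorem for a variant of the common density processes of Dognini (2025). Prices are called at random, households order i.i.d. random fractions of their desired trades, and orders are executed only when they balance. Each call repeats the last transaction price with a fixed probability $\theta\in(0,1)$. Take smooth preferences, $L$ goods, at least $2L-2$ types, and almost any endowments. As the economy is replicated, with probability tending to one the allocation comes close, per capita, to a Walrasian allocation of the *initial* endowments in a bounded number of rounds, and stays close forever. Neither uniqueness nor stability is assumed, and every equilibrium is selected with an explicit positive probability. If the auctioneer can absorb an arbitrarily small imbalance, the welfare effects of false trading are asymptotically Gaussian. In that case, over any fixed number of market days, the price errors follow a tâtonnement whose speed matrix is proportional to minus the inverse aggregate Slutsky matrix. The limit theorem fails for the original common density processes, and it can fail when $\theta=0$.

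## 1. Introduction

General equilibrium theory predicts the outcome of exchange from preferences and initial endowments. Its two classical accounts of how that outcome is reached have opposite weaknesses. Walras's tâtonnement preserves the endowments by forbidding trade, but it need not converge (Scarf, 1960). Edgeworth's barter processes converge under broad conditions, but each trade at a false price redistributes wealth. Their limit is a Pareto optimum that depends on the path.

Dognini (2025) turns this indeterminacy into a probability distribution. In his *common density processes*, an auctioneer draws a price from a fixed density restricted to the prices at which some trade is possible. Households then move toward their Walrasian demands, at random speeds conditioned on feasibility. He proves convergence to the Pareto set for a class of such processes in the Edgeworth box, and notes that the terminal distribution need not be related to Walrasian equilibrium. He suggests that large numbers and repeated market days should restore that relation, and leaves open how. He also asks which densities should be used.

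This paper answers these questions for a process that differs from his in two respects. First, the price and the speeds are conditioned on feasibility *together*. A price is therefore weighted by how easily independent orders balance at it. Second, the price is *sticky*: a call repeats the last transaction price with probability $\theta$. The auctioneer has no rule that moves prices in the direction of excess demand. Households are myopic, and no executed trade is undone.

Consider a replica economy with $N$ households, $L$ goods, smooth preferences, at least $2L-2$ types, and endowments outside a null set. I obtain four results as $N\to\infty$, the first three for every $\theta\in(0,1)$.

1. **The outcome is Walrasian** (Theorem 5). With probability tending to one, all allocations after a bounded number of rounds are close, per capita, to one Walrasian allocation of the initial economy. The equilibrium price $p=(q,1)$ is selected with limiting probability proportional to $\psi(q)/(\|p\|\,|\det DZ(q)|)$, where $\psi$ is the auctioneer's density and $Z$ is excess demand. Unstable equilibria are reached as well as stable ones.

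2. **Path dependence is Gaussian** (Theorem 6). If an arbitrarily small imbalance is tolerated, the whole trading history is equivalent in welfare, to first order, to Gaussian lump-sum transfers of size $N^{-1/2}$. Given the equilibrium, their law does not depend on $\psi$.

3. **Tâtonnement appears across days** (Theorem 7). With the same tolerance, the closing price is the opening price $q$ plus $-S^{-1}Z(q)$, up to a smaller error, where $S$ is the aggregate Slutsky matrix. A market that reopens at its closing price therefore follows the law of supply and demand, locally and over any fixed number of days.

4. **Neither change can simply be dropped** (Theorem 8). The original common density process stays away from all Walrasian allocations with probability bounded away from zero. So does the jointly conditioned process with $\theta=0$, if equilibria are multiple and trade is slow.

The first result has two ingredients. The law of large numbers makes the first transaction price nearly clear the market. But the first round completes only part of the desired trade. It leaves a new economy, which may have new equilibria, and a single round at one of them rules out a Walrasian outcome forever. The second ingredient is that conditioning amplifies any positive stickiness until such a switch has vanishing probability.

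The conditioning does perform a search. With a fixed tolerance, the first round takes on the order of $N^{L-1}$ trials. The results describe what typical feasible trade looks like, and do not provide a fast algorithm.

### 1.1 Related literature

The deterministic theory of non-tâtonnement processes goes back to Uzawa (1962), Hahn and Negishi (1962) and Smale (1976). Fisher (1983) discusses its path dependence. Hicks (1939) observed that false trading acts through income effects, which he expected to be small. Theorem 6 computes them for the present process.

Random proposals checked for compatibility by a referee are due to Hurwicz, Radner and Reiter (1975), whose process attains Pareto optima. Foley (1994) conditions random trades on market clearing and obtains a statistical equilibrium that is generally not Walrasian. I borrow the idea of conditioning from these papers. The Walrasian conclusion depends on combining it with Dognini's trades, which use a common price and point toward Walrasian demand.

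Existing routes to Walrasian allocations use other ingredients. Debreu and Scarf (1963) use blocking coalitions, and Gale (1986) uses forward-looking bargaining. Crockett, Spear and Sunder (2008) use learning across repetitions of the economy. The closest conclusion to Theorem 5 that I know is that of Keisler (1996). His myopic agents trade with a market maker in a large economy, under a stability hypothesis on excess demand that is not needed here. Tourky and Yannelis (2026) learn equilibrium prices from randomly called prices in far more general economies, but their groping precedes all trade. Riane and David (2026) allow trade in a single market and show that it need not be Walrasian.

The first round is closely related to the equilibrium of a random economy. Laws of large numbers, central limit theorems and large deviations for such equilibria are due to Hildenbrand (1971), Bhattacharya and Majumdar (1973), Nummelin (2000), and Nummelin and Arjas (2026). The Gaussian part of Proposition 3 belongs to that tradition, and Lemma 2 uses standard methods. The new work concerns the later rounds, when holdings depend on earlier trades. The form of stickiness is borrowed from Calvo (1983).

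### 1.2 Outline of the paper

Section 2 defines the economies and the process, and Section 3 establishes the Walrasian limit. Section 4 treats fluctuations and repeated market days. Section 5 contains the negative results, and Section 6 discusses what remains open. The proofs are collected in the Appendix.

## 2. Replica economies and sticky processes

There are $L\ge2$ goods and $K$ types. Put $n=L-1$, and write prices as $p=(q,1)$ with $q\in\mathbb R^n_{++}$. Vectors are columns, and $\underline c$ denotes the first $n$ coordinates of $c\in\mathbb R^L$.

Type $k$ has a rational population share $\mu_k>0$, an endowment $a^k\in\mathbb R^L_{++}$, and a utility function $u^k:\mathbb R^L_+\to\mathbb R_+$. The assumptions on preferences follow Dognini (2025, Section 2):

- $u^k$ is continuous and quasi-concave, with $u^k(0)=0$;
- on $\mathbb R^L_{++}$ it is positive and smooth, with a strictly positive gradient;
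- wherever it is positive, it is strictly increasing and strictly quasi-concave;
- the Walrasian demand $x^k(p,w)$ is smooth and strictly positive.

For a household holding $c$, define the desired bundle and the desired trade by
$$X^k(q,c)=x^k(p,p\cdot c),\qquad z^k(q,c)=\underline{X^k(q,c)-c}.$$
The omitted coordinate of the trade is $-q\cdot z^k(q,c)$. I drop the argument $c$ when $c=a^k$. Let
$$Z(q)=\sum_k\mu_kz^k(q),\qquad \Lambda(q)=\sum_k\mu_kz^k(q)z^k(q)^T,\qquad \mathcal E=\{q\mid Z(q)=0\}.$$
The set $\mathcal E$ of equilibrium prices is nonempty and compact.

The replica of size $N$ has $\mu_kN$ households of type $k$, and $N\to\infty$ along sizes for which these are integers. A household $h$ inherits the notation of its type. Its holding after round $t$ is $\omega^h_t$, with $\omega^h_0=a^h$. Brackets $\langle\cdot\rangle$ denote the average over households.

Fix a continuous, strictly positive probability density $\psi$ on $\mathbb R^n_{++}$. Fix also a probability density $g$ that is Lipschitz and positive on $(0,1)$ and zero elsewhere, with mean $m$ and variance $\sigma^2$.

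**Definition 1.** Let $\theta\in[0,1)$, $\varepsilon\in(0,1]$ and $\varepsilon_t=2^{-t}\varepsilon$. Round $t$ of the *sticky process* with stickiness $\theta$ and tolerance $\varepsilon$ consists of independent trials. In each trial:

- the price $q$ equals $q_{t-1}$ with probability $\theta$, and is otherwise drawn from $\psi$;
- the speeds $s_1,\dots,s_N$ are drawn independently from $g$.

The first trial satisfying
$$\Big\|\sum_hs_h\big(X^h(q,\omega^h_{t-1})-\omega^h_{t-1}\big)\Big\|\le\varepsilon_t\tag{1}$$
is executed. Its price and speeds are denoted $q_t$ and $s_{ht}$, and
$$\omega^h_t=(1-s_{ht})\,\omega^h_{t-1}+s_{ht}X^h(q_t,\omega^h_{t-1}).\tag{2}$$
Unless a *reference price* $q_0$ is specified, every price in round one is drawn from $\psi$.

By quasi-concavity, no household's utility ever falls. The auctioneer absorbs the imbalances, which add up to at most $\varepsilon$ for the whole economy over all time.

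Exact feasibility is obtained by letting the tolerance vanish. Let $V$ be the $n\times N$ matrix with columns $v_h(q)=z^h(q,\omega^h_{t-1})$. Condition (1) says that $Vs$ lies in an ellipsoid inside the unit ball, whose volume is a constant times $\varepsilon_t^n/\|p\|$. Let $\nu_q(A)$ be the probability that $s\in A$ and (1) holds, divided by that volume. The executed pair $(q,s)$ has law proportional to
$$\frac1{\|p\|}\big[\theta\,\delta_{q_{t-1}}(dq)+(1-\theta)\psi(q)\,dq\big]\,\nu_q(ds).\tag{3}$$

**Definition 2.** The sticky process with tolerance $\varepsilon=0$ is given by (2) and (3), with
$$\nu_q(A)=\det(VV^T)^{-1/2}\int_{A\cap\ker V}\prod_hg(s_h)\,d\mathrm{vol}_{N-n}(s)$$
if $V$ has rank $n$, and $\nu_q=0$ otherwise. If (3) has zero or infinite mass, any exactly balanced, Pareto improving trade of the form (2) is made, provided one exists.

The formula is the coarea expression for conditioning on $Vs=0$. The last clause is a convention on which no result depends. With $\varepsilon=0$, the sticky process is a stochastic non-tâtonnement process in the sense of Dognini (2025, Section 6).

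Let $r_h(t)=\prod_{\tau\le t}(1-s_{h\tau})$. As long as the price has not changed, this is the fraction of $h$'s desired trade that remains undone. Let $\rho_t$ be its law when the speeds are independent draws from $g$. After $t$ such rounds at $\bar q\in\mathcal E$, an infinite population would have excess demand
$$Z_t(q;\bar q)=\sum_k\mu_k\int z^k\big(q,\;ra^k+(1-r)X^k(\bar q)\big)\,d\rho_t(r).$$

**Definition 3.** The economy is

- *regular* if $\det DZ\ne0$ on $\mathcal E$;
- *diverse* if $\Lambda(q)$ is positive definite for every $q$;
- *thin* if the zero set of $Z_t(\cdot\,;\bar q)$ is Lebesgue null for all $t\ge1$ and $\bar q\in\mathcal E$.

It is *nondegenerate* if it has all three properties.

Diversity says that the desired trades span the budget hyperplane. With two goods, it says only that the endowments are not Pareto optimal. The next result shows that, with enough types, nondegeneracy places no further restriction on preferences.

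**Proposition 1.** *Fix the preferences, the shares and $g$. If $K\ge2L-2$, the economy is nondegenerate for Lebesgue almost all endowments. If the demand functions are real analytic, it is thin for all $K$ and all endowments.*

## 3. The Walrasian limit

Let $F(q)$ be the total mass of $\nu_q$. It measures how easily orders balance at $q$. Call the vectors $v_1,\dots,v_N$ *$M$-diverse* if $\|v_h\|\le M$ for all $h$ and $\Gamma=\langle v_hv_h^T\rangle\ge M^{-1}I$. Write $\bar v=\langle v_h\rangle$, and let $\varphi_A$ be the centered Gaussian density with covariance $A$.

**Lemma 2.** *Fix $M\ge1$. The following hold uniformly over $M$-diverse vectors, prices and tolerances in $[0,1]$, with constants $C,c>0$.*

(i) *$N^{n/2}F=\varphi_{\sigma^2\Gamma}(m\sqrt N\,\bar v)+o(1)$.*

(ii) *$N^{n/2}F\le C\exp(-cN\|\bar v\|^2)$ for large $N$.*

(iii) *For $\delta>0$, large $N$, and measurable $\phi_h:[0,1]\to[-1,1]$,*
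$$\nu_q\Big(\Big|\Big\langle\phi_h(s_h)-\int\phi_hg\Big\rangle\Big|>\delta\Big)\le Ce^{-\delta^2N/8}.$$

In a regular economy $\mathcal E$ is finite. Let $q^*$ denote the element of $\mathcal E$ nearest to the first transaction price $q_1$, with ties broken by a fixed rule, and let $p^*=(q^*,1)$.

**Proposition 3.** *Let the economy be regular and diverse, and let $\varepsilon\in[0,1]$. For every $\bar q\in\mathcal E$,*
$$\lim_{N\to\infty}\mathbb P(q^*=\bar q)=\frac{\psi(\bar q)\big/\big(\|(\bar q,1)\|\,|\det DZ(\bar q)|\big)}{\sum_{q\in\mathcal E}\psi(q)\big/\big(\|(q,1)\|\,|\det DZ(q)|\big)}.\tag{4}$$
*Conditionally on $q^*=\bar q$, the vector $\sqrt N(q_1-\bar q)$ converges in law to a centered Gaussian with covariance*
$$\Omega=\frac{\sigma^2}{m^2}\,J^{-1}\Lambda(\bar q)\,(J^{-1})^T,\qquad J=DZ(\bar q).\tag{5}$$

The opening price is thus false by an amount of order $N^{-1/2}$. Balanced trade at that price leaves its excess demand unchanged. By Lemma 2, it therefore keeps a weight of order $\theta N^{-n/2}$ in (3). A fresh draw achieves a comparable value of $F$ only on a set of prices whose measure tends to zero. This is the idea behind the next result.

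**Proposition 4.** *Let the economy be nondegenerate, $\theta\in(0,1)$ and $\varepsilon\in[0,1]$. For every fixed $T$, we have $\mathbb P(q_1=\dots=q_T)\to1$. Within each type, the empirical distribution of $r_h(T)$ converges weakly to $\rho_T$ in probability.*

*The same holds if the process starts from a possibly random reference price with $\operatorname{dist}(q_0,\mathcal E)=O_{\mathbb P}(N^{-1/2})$. In that case, also $\mathbb P(q_1=q_0)\to1$.*

The per capita distance from an allocation $\omega$ to the Walrasian allocation at $\bar q$ is
$$D(\omega,\bar q)=\big\langle\|\omega^h-X^h(\bar q)\|\big\rangle .$$

**Theorem 5 (Walrasian Limit Theorem).** *Let the economy be nondegenerate, $\theta\in(0,1)$ and $\varepsilon\in[0,1]$. For every $\eta>0$ there is $T$, independent of $N$, such that*
$$\lim_{N\to\infty}\mathbb P\Big(\sup_{t\ge T}D(\omega_t,q^*)\le\eta\Big)=1.$$
*The limiting law of the equilibrium $q^*$ is* (4).

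The supremum covers the entire future of the process, so the bound applies to all its limit points. The theorem includes exact feasibility, and $\theta$ may be arbitrarily small.

**Example 1.** This Edgeworth box is of the kind studied by Toda and Walsh (2017). Let $\mu_1=\mu_2=1/2$, $a^1=(1,48)/49$, $a^2=(48,1)/49$, and
$$u^1(c)=(c_1^{-2}+216c_2^{-2})^{-1/2},\qquad u^2(c)=(216c_1^{-2}+c_2^{-2})^{-1/2}.$$
With $y=q^{1/3}$,
$$Z(q)=-\frac{3(2y-1)(y-1)(y-2)}{7y(y^2+6)(6y^2+1)}.$$
The equilibria are $1/8$, $1$ and $8$, where $Z'$ equals $-96/875$, $1/343$ and $-3/14000$. The economy is nondegenerate. Let the auctioneer draw the angle of the price vector uniformly, so that $\psi(q)\propto1/(1+q^2)$. The probabilities (4) are approximately $0.064$, $0.872$ and $0.064$. The most likely outcome is the equilibrium that repels tâtonnement.

## 4. False trading and the law of supply and demand

Points of the contract set are distinguished by the utilities they give. I measure utility in money at the selected equilibrium price:
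$$W^h(c)=\min\{p^*\cdot c'\mid u^h(c')\ge u^h(c)\}.$$
At the Walrasian bundle this equals $w_h=p^*\cdot a^h$.

Let $S^k$ be the $n\times n$ Slutsky matrix of type $k$ at that bundle, with the numeraire omitted. The matrix $S=\sum_k\mu_kS^k$ is symmetric and negative definite. Put $T_N=\lceil(2/m)\log N\rceil$.

**Theorem 6.** *Let the economy be nondegenerate, $\theta\in(0,1)$ and $\varepsilon\in(0,1]$. Then*
$$\sup_{t\ge T_N}\Big\langle\big|W^h(\omega^h_t)-w_h+(q_1-q^*)\cdot z^h(q^*)\big|\Big\rangle=o_{\mathbb P}(N^{-1/2}),\tag{6}$$
$$q_{T_N}=q_1-S^{-1}Z(q_1)+o_{\mathbb P}(N^{-1/2}).\tag{7}$$
*Both statements also hold with a reference price as in Proposition 4.*

By (6), households fare as if they had completed their Walrasian trades at the opening price. Without a reference price, Proposition 3 then shows that type $k$ receives an asymptotically Gaussian transfer, with mean zero and variance $z^k(q^*)^T\Omega\,z^k(q^*)/N$. This gives asymptotic confidence regions for welfare in closed form.

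It also identifies how the densities matter for this process. The price density affects only which equilibrium is selected. The speed density enters only through $\sigma/m$.

Now let the market reopen every day with the same endowments, and let a day last $T_N$ rounds. The first day has no reference price. On each later day, the reference price is $1-\alpha$ times the previous opening price plus $\alpha$ times the previous closing price, for a fixed $\alpha\in(0,1]$. Let $q^{(d)}$ be the opening price on day $d$, and let $q^*$ be the equilibrium selected on day one.

**Theorem 7.** *Under the assumptions of Theorem 6, for every fixed $d\ge1$,*
$$q^{(d+1)}=q^{(d)}-\alpha S^{-1}Z(q^{(d)})+o_{\mathbb P}(N^{-1/2}).\tag{8}$$
*Conditionally on $q^*=\bar q$, the vector $\sqrt N(q^{(d)}-\bar q)$ converges in law to a centered Gaussian with covariance $B^{d-1}\Omega(B^{d-1})^T$, where $B=I-\alpha S^{-1}J$. These covariances tend to zero as $d\to\infty$ if, and only if, $B$ has spectral radius less than one. If $J+J^T$ is negative definite, this holds for all small $\alpha$.*

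Equation (8) is a discrete tâtonnement with the positive definite speed matrix $-\alpha S^{-1}$. In the classical theory, both the equation and its speeds are postulated. Here they follow from trade, and preferences determine the relative speeds. Stability plays no role in whether an equilibrium is reached on the first day. It decides whether the remaining error shrinks on later days.

**Example 2.** In Example 1, $B=1+\alpha/14$ at $\bar q=1$, and $B=1-\alpha/7$ at the other two equilibria. With identical homothetic preferences, $J=S$. In that case and with $\alpha=1$, the error of order $N^{-1/2}$ disappears on the second day.

## 5. When the Walrasian limit fails

Say that a sequence of processes *avoids Walrasian equilibrium* if, for some $\eta>0$,
$$\liminf_{N\to\infty}\mathbb P\Big(\inf_{t\ge2}\,\min_{\bar q\in\mathcal E}D(\omega_t,\bar q)\ge\eta\Big)>0.$$

**Theorem 8.** *Let the economy be regular and diverse.*

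(i) *Dognini's common density processes with price density $\psi$ and speed density $\prod_hg(s_h)$ avoid Walrasian equilibrium.*

(ii) *Suppose there are at least two equilibria. There is $m_0>0$, depending only on the economy, such that the sticky processes with $\theta=0$, $\varepsilon\in[0,1]$ and $m<m_0$ avoid Walrasian equilibrium.*

Both parts rest on irreversibility. Any price other than $\bar q$ offers some type more utility than $\bar q$ does. A positive fraction of that type trades fast enough to obtain it, and voluntary trade cannot take it back. Gains from false trading therefore cannot be cancelled by later prices.

Part (ii) also shows that Theorem 5 does not follow from approximate market clearing alone. The two prices that cause the failure both nearly clear the market when they are called.

## 6. Concluding remarks

In large nondegenerate replica economies, random trade that is jointly conditioned on feasibility and slightly sticky leads to Walrasian equilibrium. It does so without coalitions, foresight or a stability condition. With a positive tolerance, the same process yields the law of the deviations and a tâtonnement across days.

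Several questions remain. Theorems 6 and 7 are proved only for a positive tolerance, however small. Theorem 7 is local and fixes the number of days before $N$ grows, so it does not say where a market goes after leaving an unstable equilibrium. I have not shown that the sticky process converges exactly for fixed $N$. Finally, all households share one speed density. If some types were systematically faster, the first price would instead tend to clear an economy in which those types have greater weight.

## Appendix

The letters $C,c$ denote positive constants independent of $N$. I use Hoeffding's (1963) inequality: for independent $\xi_h$ with values in intervals of lengths $\ell_h$,
$$\mathbb P\Big(\Big|\sum_h(\xi_h-\mathbb E\xi_h)\Big|\ge y\Big)\le2\exp\Big(-2y^2\Big/\sum_h\ell_h^2\Big).$$
Two preliminary facts are needed.

*Extreme prices.* Fix a compact box $Y\subset\mathbb R^L_{++}$ whose interior contains all $a^k$ and all $X^k(\bar q)$, $\bar q\in\mathcal E$. There is a compact box $Q\subset\mathbb R^n_{++}$ such that
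$$\text{the coordinates of }X^k(q,c)-c\text{ sum to at least }1\quad\text{for all }k,\ c\in Y,\ q\notin\operatorname{int}Q.\tag{9}$$
Otherwise, along some sequence, the holdings would converge to $c\in Y$, the demands to some $x$, and $p/\|p\|$ to a price with a zero coordinate. Limiting wealth is positive, so $x$ is optimal at the limiting price. But $u^k(x)\ge u^k(c)>0$, so more of the free good would raise utility, a contradiction.

In particular, $\mathcal E\subset\operatorname{int}Q$. If all holdings are in $Y$ and $q\notin Q$, then (1) forces $\sum_hs_h\le\sqrt L\,\varepsilon_t$. This has probability at most $(C\varepsilon_t)^N/N!$. Hence prices outside $Q$ contribute at most $C^N/N!$ to the mass of (3), and nothing if $\varepsilon=0$.

*Slutsky matrices.* Each $S^k$ is symmetric and negative semidefinite. At a fixed utility level, Hicksian demand is a smooth function of $q$. It has a smooth left inverse, namely the vector of marginal rates of substitution, so its derivative is injective. The columns of that derivative are orthogonal to $p$, so they are determined by their first $n$ coordinates. Thus $S^k$ is invertible, and hence negative definite.

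**Proof of Proposition 1.** Changing $a^k$ by a vector $\Delta$ orthogonal to $p$ changes $z^k(q)$ by $-\underline\Delta$. Therefore $(q,a)\mapsto(z^1(q),\dots,z^K(q))$ is a submersion. Regularity for almost all $a$ follows from the transversality theorem, as in Debreu (1970).

The $n\times K$ matrices of rank less than $n$ form finitely many manifolds of codimension at least $K-n+1\ge n+1$. Their preimages have dimension less than $KL$, and so project to a null set of endowments. This proves diversity for almost all $a$.

For thinness, I use the parametrization of the equilibrium manifold associated with Balasko (1988). Its coordinates are $\bar q$, wealths $w_k$, and trades $\zeta^k\in\mathbb R^n$ with $\sum_k\mu_k\zeta^k=0$. Put
$$\bar p=(\bar q,1),\qquad \bar x^k=x^k(\bar p,w_k),\qquad a^k=\bar x^k-(\zeta^k,-\bar q\cdot\zeta^k).$$
The parameters giving positive endowments form an open set of dimension $KL$. Every endowment, paired with any of its equilibria, arises in this way. The map to endowments is smooth, so it sends null sets to null sets. By Fubini's theorem, it suffices to show, for each $t$, that
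$$\Phi(q,\bar q,w,\zeta)=\sum_k\mu_k\Big[\int x^k\big(p,\;p\cdot\bar x^k-r(q-\bar q)\cdot\zeta^k\big)\,d\rho_t(r)-\bar x^k\Big]$$
vanishes only on a null set. This is $Z_t$ with its last coordinate restored.

Let $\pi=q-\bar q$ and $\iota^k=\partial_wx^k(\bar p,w_k)$, and suppose $p\cdot\iota^k\ne0$ for all $k$. Keep $q$ fixed, replace $\bar q$ by $\bar q+\tau\pi$, and replace $\zeta^k$ by $\zeta^k/(1-\tau)$. By the implicit function theorem, $w_k$ can be varied with $\tau$ so that $p\cdot\bar x^k$ stays constant. All the integrals in $\Phi$ are then constant in $\tau$.

At $\tau=0$, the derivative of $\bar x^k$ is a substitution term orthogonal to $\bar p$, plus $\beta_k\iota^k$ for some scalar $\beta_k$. Constancy of $p\cdot\bar x^k$ gives $\pi^TS^k\pi+\beta_k\,p\cdot\iota^k=0$. Since $\bar p\cdot\iota^k=1$,
$$\bar p\cdot\frac{d\Phi}{d\tau}\Big|_{\tau=0}=-\sum_k\mu_k\beta_k=\sum_k\mu_k\frac{\pi^TS^k\pi}{p\cdot\iota^k}.$$
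For fixed $(\bar q,w)$, the right side is a rational function of $q$. It is negative for $q\neq\bar q$ near $\bar q$, so it is defined and nonzero for almost all $q$. Thus $D\Phi\ne0$ almost everywhere. The zeros of $\Phi$ at which $D\Phi\neq0$ lie locally in hypersurfaces, so the zero set of $\Phi$ is null.

Finally, if demands are analytic, then $Z_t(\cdot\,;\bar q)$ is analytic. By (9) it is not identically zero, so its zero set is null. ∎

**Proof of Lemma 2.** (i) Let $\xi=N^{-1/2}\sum_h(s_h-m)v_h$, with independent speeds. The characteristic function $\hat g$ satisfies $|\hat g(y)|\le1-\sigma^2y^2/4$ near zero, $|\hat g(y)|<1$ for $y\ne0$, and $|\hat g(y)|\le C/|y|$. Hence $|\hat g(y)|\le(1+cy^2)^{-1/2}$ for all $y$.

For each unit vector $e$, at least $N/(2M^3)$ households have $(e\cdot v_h)^2\ge1/(2M)$. The characteristic function of $\xi$ at $y\in\mathbb R^n$ is therefore bounded in modulus by
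$$\big(1+c\|y\|^2/(2MN)\big)^{-N/(4M^3)}.$$
This bound decreases in $N$ and is integrable for large $N$. Along any sequence for which $\Gamma$ converges, the central limit theorem and dominated convergence give $L^1$ convergence of the characteristic functions. By Fourier inversion and compactness, $\xi$ has a continuous density $f$ with $\sup|f-\varphi_{\sigma^2\Gamma}|\to0$, uniformly over $M$-diverse vectors.

The density of $Vs$ at $y$ is $N^{-n/2}f(y/\sqrt N-m\sqrt N\bar v)$. For a positive tolerance, $F$ is its average over a subset of the unit ball, and (i) follows.

For zero tolerance, note that for large $N$ the matrix $V$ keeps rank $n$ when any column is removed. So no coordinate is constant on $\ker V$, and each section $\{Vs=y\}$ meets the boundary of the cube in a null subset of that section. The coarea integral over the section is then continuous in $y$. Hence $F$ equals the continuous density at $y=0$, and (i) follows again.

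(ii) Choosing signs at random shows that $\|\sum_h\pm v_hv_h^T\|\le M^2\sqrt N$ for some choice of signs. Split the households by sign, and write $\xi=\xi'+\xi''$ accordingly. Each group, padded with zero vectors, is $4M$-diverse for large $N$. So $\xi'$ and $\xi''$ have bounded densities. The convolution formula and Hoeffding's inequality give
$$f(y)\le C\,\mathbb P(\|\xi'\|\ge\|y\|/2)+C\,\mathbb P(\|\xi''\|\ge\|y\|/2)\le Ce^{-c\|y\|^2},$$
which implies (ii).

(iii) By the Cauchy–Binet formula, some set $H$ of $n$ households has $|\det V_H|\ge M^{-n/2}$. Given the other speeds, $Vs$ has density at most $M^{n/2}\|g\|_\infty^n$. Hence $\nu_q(A)\le C\,\mathbb P(A)$ for every event $A$ that depends only on the speeds outside $H$. For zero tolerance, the same bound follows by parametrizing $\ker V$ by those speeds. When $N\ge4n/\delta$, the event in (iii) forces the centered sum over $h\notin H$ to exceed $N\delta/2$ in absolute value. Hoeffding's inequality completes the proof. ∎

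The same proof works when each household's speed density comes from a fixed finite list of densities with the properties of $g$. One replaces $m\bar v$ by $\langle m_hv_h\rangle$ and $\sigma^2\Gamma$ by $\langle\sigma_h^2v_hv_h^T\rangle$.

**Proof of Proposition 3.** The density of $q_1$ is proportional to $\psi(q)F(q)/\|p\|$, and prices outside $Q$ contribute $o(N^{-n})$ to its mass. On $Q$, the vectors $z^h(q)$ are $M$-diverse for a fixed $M$, with $\bar v=Z(q)$ and $\Gamma=\Lambda(q)$. By regularity, $\|Z(q)\|\ge c\operatorname{dist}(q,\mathcal E)$ on $Q$.

On the part of $Q$ nearest to $\bar q$, substitute $q=\bar q+y/\sqrt N$ and multiply the measure by $N^n$. By Lemma 2(i), the resulting density in $y$ converges pointwise to
$$\frac{\psi(\bar q)}{\|(\bar q,1)\|}\,\varphi_{\sigma^2\Lambda(\bar q)}(mJy).$$
By Lemma 2(ii), it is dominated by $Ce^{-c\|y\|^2}$. The last factor equals $m^{-n}|\det J|^{-1}\varphi_\Omega(y)$. Dominated convergence gives (4) and (5). ∎

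The total mass in this proof is of order $N^{-n}$, which gives the count of trials mentioned in the Introduction.

**Proof of Proposition 4.** I first record a consequence of Lemma 2. Suppose that in round $t+1$, at the executed price, the desired trades are $M$-diverse with probability tending to one and $\bar v=O_{\mathbb P}(N^{-1/2})$. By (i), $N^{n/2}F$ is bounded away from zero in probability. The speeds have conditional law $\nu_q/F$. So (iii) gives
$$\Big\langle\phi_h(s_{h,t+1})-\int\phi_hg\Big\rangle\to0\quad\text{in probability}\tag{10}$$
for uniformly bounded functions $\phi_h$ determined by the past. Take $\phi_h(s)=\phi(r_h(t)(1-s))$ on one type and zero on the others, with $\phi$ continuous. Then convergence of the empirical distributions to $\rho_t$ implies convergence to $\rho_{t+1}$ one round later.

Together with Proposition 3, this proves the case $T=1$. Suppose the claim holds for $T=t$. With probability tending to one,
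$$\omega^h_t=r_h(t)a^h+(1-r_h(t))X^h(q_1)\in Y\quad\text{for all }h.$$
Also $q_1-q^*=O_{\mathbb P}(N^{-1/2})$. Let $\bar v(q)$ and $\Gamma(q)$ refer to round $t+1$. By uniform continuity and the induction hypothesis,
$$\sup_{q\in Q}\|\bar v(q)-Z_t(q;q^*)\|\to0\quad\text{in probability}.$$
Likewise, $\Gamma(q)$ is uniformly close to the corresponding integral of $z^k(z^k)^T$. That integral is positive definite, since the economy is diverse and $r=1$ is in the support of $\rho_t$. So there is $M$ such that, with probability tending to one, the desired trades are $M$-diverse at every $q\in Q$.

Consider first the old price. Desired bundles at $q_1$ have not changed, and total holdings have changed by at most $\varepsilon$. Hence
$$\bar v(q_1)=Z(q_1)+O(1/N)=O_{\mathbb P}(N^{-1/2}).$$
By Lemma 2(i), $N^{n/2}$ times the mass of the atom in (3) is bounded away from zero in probability.

Consider next the fresh prices, and fix $\delta>0$. By Lemma 2(ii), $N^{n/2}$ times their mass is at most
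$$C\operatorname{vol}\{q\in Q\mid\|Z_t(q;q^*)\|\le\delta\}+o_{\mathbb P}(1).$$
By thinness, this volume tends to zero with $\delta$. Thus (3) has finite positive mass and $q_{t+1}=q_1$, with probability tending to one. Now (10) completes the induction.

With a reference price, the same induction starts at $t=0$, with $q_0$ in place of $q_1$. There $r_h(0)=1$ and $Z_0=Z$, whose zero set is finite. ∎

**Proof of Theorem 5.** Since $\mathcal E$ is finite, we may fix the value of $q^*$. Write $\bar x^h=X^h(q^*)$, and use $W^h$ and $w_h$ from Section 4. The function $W^h$ is continuous where $u^h>0$ and smooth on $Y$. It satisfies $W^h(c)\le p^*\cdot c$, and $W^h(c)=p^*\cdot c=w_h$ only at $c=\bar x^h$.

Hence there is $C_\eta$ such that, whenever $u^h(c)\ge u^h(a^h)$,
$$\|c-\bar x^h\|\le\frac\eta2+C_\eta\big(|p^*\cdot c-w_h|+p^*\cdot c-W^h(c)\big).\tag{11}$$
For large $\|c\|$ this holds because $p^*$ is strictly positive. For bounded $c$ it follows from compactness.

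Let $\Delta=\langle|W^h(\omega^h_T)-w_h|\rangle$. By Propositions 3 and 4,
$$\Delta\le C(1-m)^T+o_{\mathbb P}(1),$$
with $C$ independent of $T$. For all $t\ge T$,
$$p^*\cdot\omega^h_t\ge W^h(\omega^h_t)\ge W^h(\omega^h_T),\qquad|\langle p^*\cdot\omega^h_t-w_h\rangle|\le C/N.$$
It follows that
$$\langle p^*\cdot\omega^h_t-W^h(\omega^h_t)\rangle\le\Delta+C/N,\qquad\langle|p^*\cdot\omega^h_t-w_h|\rangle\le2\Delta+C/N.$$
Averaging (11) gives $\sup_{t\ge T}D(\omega_t,q^*)\le\eta/2+C_\eta(3\Delta+C/N)$. It remains to choose $T$ large. ∎

**Proof of Theorem 6.** Fix the value of $q^*$, and write $\bar x^h=X^h(q^*)$, $z^h=z^h(q^*)$ and $\iota^h=\underline{\partial_wx^h(p^*,w_h)}$. Define
$$\pi_t=q_t-q^*,\qquad b_h(t)=p^*\cdot(\omega^h_t-a^h),\qquad d_h(t)=\omega^h_t-r_h(t)a^h-(1-r_h(t))\bar x^h,$$
$$R_t=\langle r_h(t)\rangle,\qquad U_t=(R_t+N^{-0.8})^{1/2},\qquad\Pi_t=\max_{1\le\tau\le t}\|\pi_\tau\|.$$
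With or without a reference price, $\pi_1=O_{\mathbb P}(N^{-1/2})$. Throughout, $N$ is large.

*Step 1: wealth accounting.* Suppose $t\le T_N$ and $\Pi_t\le N^{-0.45}$. I claim that $\omega^h_t\in Y$, that $|b_h(t)|$ and $\|d_h(t)\|$ are at most $N^{-0.44}$, and that
$$b_h(t)=-\sum_{\tau\le t}\big(r_h(\tau-1)-r_h(\tau)\big)\,\pi_\tau\cdot z^h+O(N^{-0.88}).\tag{12}$$

Argue by induction. A trade has zero value at its own price, so
$$b_h(\tau)-b_h(\tau-1)=-\pi_\tau\cdot\underline{(\omega^h_\tau-\omega^h_{\tau-1})}.$$
Hence $b_h(t)=O(N^{-0.45}\log N)$. By (2),
$$d_h(\tau)=(1-s_{h\tau})\,d_h(\tau-1)+s_{h\tau}\big(X^h(q_\tau,\omega^h_{\tau-1})-\bar x^h\big).$$
The last parenthesis is $O(\|\pi_\tau\|+|b_h(\tau-1)|)$. So $d_h(t)=O(N^{-0.45}\log N)$ as well, which keeps the holdings in $Y$. Finally, the trade in round $\tau$ equals
$$(r_h(\tau-1)-r_h(\tau))(\bar x^h-a^h)+d_h(\tau)-d_h(\tau-1).$$
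Substituting it into the increment of $b_h$ gives (12).

*Step 2: one round.* Call a round $t\le T_N$ *calm* if $\Pi_{t-1}\le N^{-0.45}$ and $R_{t-1}\le\delta_0$, where $\delta_0$ is a small constant chosen below. Condition on the past of a calm round, and put
$$G_s(q)=\langle s_hv_h(q)\rangle,\qquad\chi(s)=\langle(s_h-m)v_h(q^*)\rangle.$$
Call $s$ *typical* if
$$\langle s_h\rangle\ge\frac m2,\qquad\|G_s-m\bar v\|_{C^1(Q)}\le N^{-0.4},\qquad\|\chi(s)\|+|\langle(s_h-m)r_h(t-1)\rangle|\le\frac{U_{t-1}\log N}{\sqrt N}.$$

By Step 1, $\langle\|v_h(q^*)\|^2+r_h(t-1)^2\rangle\le CU_{t-1}^2$. For independent speeds we therefore have $\mathbb E\|\chi\|\le CU_{t-1}/\sqrt N$. By Hoeffding's inequality, they are atypical with probability at most $Ce^{-c\log^2N}$. For the $C^1$ condition, apply the inequality on a grid of mesh $1/N$ and use the uniform bounds on the first two derivatives of $v_h$.

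Let $Z_\infty(q)=\langle z^h(q,\bar x^h)\rangle$. Then $Z_\infty(q^*)=0$ and $DZ_\infty(q^*)=S$. There is no other zero. Indeed, at $q\ne q^*$ every household strictly prefers $X^h(q,\bar x^h)$ to $\bar x^h$, so every desired trade has positive value at $p^*$. For typical $s$, Step 1 gives
$$\|G_s-mZ_\infty\|_{C^1(Q)}\le C(R_{t-1}+N^{-0.4}).\tag{13}$$

If $\delta_0$ is small, there is consequently a fixed ball around $q^*$ with three properties. On the ball, $G_s$ is bi-Lipschitz with fixed constants. It has a zero in the concentric ball of half the radius. On the rest of $Q$, it is bounded away from zero. Moreover, typical speeds cannot satisfy (1) outside $Q$, by (9). So for each typical $s$, the prices satisfying (1) lie in the ball and have $\psi$-measure between $c(\varepsilon_t/N)^n$ and $C(\varepsilon_t/N)^n$.

Since $\theta<1$, a trial succeeds with probability at least $c(\varepsilon_t/N)^n$. This is at least $N^{-C}$, because $\varepsilon>0$ and $t\le T_N$. The *executed* speeds are therefore atypical with conditional probability at most $1/N$. Write $\chi_t$ for the executed value of $\chi$. The two-sided bound on the measure also gives
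$$\mathbb E\big[\|\chi_t\|\,\mathbf 1\{\text{speeds typical},\ q_t\ne q_{t-1}\}\mid\text{past}\big]\le CU_{t-1}/\sqrt N.\tag{14}$$

Since $\langle\bar x^h-\omega^h_{t-1}\rangle=O(1/N)$, expanding demand in wealth yields
$$G_s(q^*)=m\langle\iota^hb_h(t-1)\rangle+\chi(s)+O(N^{-0.88}).$$
At the executed pair, $G_s(q_t)=O(1/N)$. If the speeds are typical, the bi-Lipschitz property and (13) give
$$\|\pi_t\|\le C\big(\langle|b_h(t-1)|\rangle+\|\chi_t\|+N^{-0.88}\big),\tag{15}$$
$$\|S\pi_t+\langle\iota^hb_h(t-1)\rangle\|\le C\big(\|\pi_t\|(\|\pi_t\|+R_{t-1}+N^{-0.4})+\|\chi_t\|+N^{-0.88}\big).\tag{16}$$
Because $U_{t-1}\ge N^{-0.4}$, typical speeds also give
$$R_t\le(1-m)R_{t-1}+\tfrac m4\,(R_{t-1}+N^{-0.8}).\tag{17}$$

*Step 3: all rounds up to $T_N$.* Fix $T$ with $(1-m)^T<\delta_0/4$. The constants $C$ in this step do not depend on $T$. By Proposition 4, with probability tending to one,
$$\pi_1=\dots=\pi_T,\qquad R_T\le2(1-m)^T,\qquad\|\pi_1\|\le N^{-1/2}\log N.$$
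Work on this event. For $t\ge T$, whenever Step 1 applies, (12) implies
$$\langle|b_h(t)+\pi_1\cdot z^h|\rangle\le CR_T\Pi_t+CN^{-0.88}.\tag{18}$$
Take $\delta_0$ so small that (15) and (18) give, in every calm round $t>T$ with typical speeds,
$$\|\pi_t\|\le C\big(\|\pi_1\|+\|\chi_t\|+N^{-0.88}\big)+\tfrac12\Pi_{t-1}.$$

If the price does not change, then $\Pi_t=\Pi_{t-1}$. So, as long as the rounds are calm and the speeds typical, induction and (17) give
$$\Pi_t\le2C\Big(\|\pi_1\|+\max_{T<\tau\le t}\|\chi_\tau\|\mathbf 1\{q_\tau\ne q_{\tau-1}\}+N^{-0.88}\Big),\qquad R_t\le(1-\tfrac m2)^{t-T}R_T+N^{-0.8}.\tag{19}$$
In particular $\Pi_t=O(N^{-1/2}\log N)$ and $R_t\le\delta_0$, so the next round is calm. The probability that an atypical draw interrupts the induction by round $T_N$ is at most $T_N/N\to0$.

Until such an interruption, (19) bounds the sum of the $U_t$ over $T\le t<T_N$ by a constant. Bound the maximum in (19) by the corresponding sum, and apply (14). With probability tending to one,
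$$\sqrt N\,\Pi_{T_N}\le C\big(\sqrt N\|\pi_1\|+\Theta\big),$$
where $\Theta\ge0$ is a random variable with $\mathbb E\Theta\le C$. Thus $\Pi_{T_N}=O_{\mathbb P}(N^{-1/2})$. Insert this in (18), let $N\to\infty$, and then let $T\to\infty$. We obtain
$$\langle|b_h(t)+\pi_1\cdot z^h|\rangle=o_{\mathbb P}(N^{-1/2})\qquad\text{for }t\in\{T_N-1,\,T_N\}.\tag{20}$$
By (19) and the choice of $T_N$, we also have $R_t=O_{\mathbb P}(N^{-0.8})$ at these two times.

*Step 4: conclusion.* With probability tending to one, $\|\chi_{T_N}\|\le CN^{-0.9}\log N$. So (16) and (20) give
$$S\pi_{T_N}=\langle\iota^h(z^h)^T\rangle\,\pi_1+o_{\mathbb P}(N^{-1/2}).$$
The Slutsky equation says $DZ(q^*)=S-\langle\iota^h(z^h)^T\rangle$. Since $Z(q_1)=DZ(q^*)\pi_1+O_{\mathbb P}(1/N)$, this proves (7).

The function $c\mapsto p^*\cdot c-W^h(c)$ is smooth and nonnegative on $Y$, and vanishes at the interior point $\bar x^h$. It is therefore at most $C\|c-\bar x^h\|^2$ there. By Step 1,
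$$\langle|w_h+b_h(T_N)-W^h(\omega^h_{T_N})|\rangle=O_{\mathbb P}(N^{-0.8}).$$
Together with (20), this proves the estimate in (6) at $t=T_N$. For later $t$, each $W^h(\omega^h_t)$ is at least $W^h(\omega^h_{T_N})$. On the other hand, uniformly in $t$,
$$\langle W^h(\omega^h_t)\rangle\le\langle p^*\cdot\omega^h_{T_N}\rangle+C/N=\langle W^h(\omega^h_{T_N})\rangle+O_{\mathbb P}(N^{-0.8}).$$
This proves (6). ∎

**Proof of Theorem 7.** Suppose that $q^{(d)}-q^*=O_{\mathbb P}(N^{-1/2})$ and that Theorem 6 applies on day $d$. Both hold for $d=1$. By (7), the next reference price equals the right side of (8), and is within $O_{\mathbb P}(N^{-1/2})$ of $q^*$. By Proposition 4, it is the next opening price with probability tending to one. This proves (8) and continues the induction.

Linearizing $Z$ gives
$$\sqrt N(q^{(d)}-q^*)=B^{d-1}\sqrt N(q^{(1)}-q^*)+o_{\mathbb P}(1),$$
so Proposition 3 gives the limiting law. Since $\Omega$ is positive definite, the covariances tend to zero exactly when $B^d\to0$. That is equivalent to the condition on the spectral radius.

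For the last claim, use the norm $\|y\|_S^2=-y^TSy$. Then
$$\|By\|_S^2=\|y\|_S^2+\alpha\,y^T(J+J^T)y+O(\alpha^2\|y\|^2),$$
so $B$ is a contraction for small $\alpha$. ∎

**Proof of Theorem 8.** I begin with irreversibility. Let $\bar q\in\mathcal E$ and $q\ne\bar q$. The vectors $z^k(\bar q)$ span $\mathbb R^n$ and have weighted mean zero, so $(q-\bar q)\cdot z^k(\bar q)<0$ for some $k$. For this type, $X^k(\bar q)$ costs strictly less than $a^k$ at $q$. Hence $u^k(X^k(q))>u^k(X^k(\bar q))$.

By compactness, for each $\kappa>0$ there is $\delta>0$ such that some type gains at least $2\delta$ whenever $q\in Q$ and $\|q-\bar q\|\ge\kappa$. Since utilities are continuous and never fall, we obtain:

$(\ast)$ Suppose $q\in Q$, and a fraction at least $\beta>0$ of every type $k$ has reached utility $u^k(X^k(q))-\delta$. Then from that time on, $D(\omega_t,\bar q)\ge\eta$ for every $\bar q\in\mathcal E$ with $\|q-\bar q\|\ge\kappa$. Here $\eta>0$ depends only on $\beta$, $\kappa$ and the economy.

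(i) Let $O$ be the set of $q$ for which zero is interior to the convex hull of the $z^k(q)$. This set is open, contains $\mathcal E$, and consists of trade-compatible prices. Choose a closed ball in $(O\cap Q)\setminus\mathcal E$. The first price of the common density process is drawn from $\psi$ conditioned on trade-compatibility. It therefore falls in this ball with probability bounded away from zero. Given such a price $q$, the speeds have law $\nu_q/F(q)$ with zero tolerance.

I use the usual exponential tilting. The function
$$\lambda\mapsto\sum_k\mu_k\log\int e^{s\lambda\cdot z^k(q)}g(s)\,ds$$
tends to infinity with $\|\lambda\|$. Indeed, some term grows linearly because $q\in O$, and every term is at least $-o(\|\lambda\|)$ because zero is in the support of $g$. At a minimizer, let $g_k(s)\propto e^{s\lambda\cdot z^k(q)}g(s)$, with mean $m_k$. The first-order condition is $\sum_k\mu_km_kz^k(q)=0$.

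Replacing $g$ by $g_k$ for type $k$ multiplies the joint density by a constant on $\ker V$. It therefore leaves the conditional law unchanged. By Lemma 2(i) and (iii) for these densities, the empirical distribution of the speeds of type $k$ converges to $g_k$.

Each $g_k$ gives positive mass to speeds near one, and such speeds bring a household close to $X^k(q)$. So the hypothesis of $(\ast)$ holds with conditional probability tending to one, for some $\beta(q)>0$. On a subset of the ball with positive measure, $\beta(q)$ is bounded below. Fatou's lemma completes the proof.

(ii) The first round does not depend on $\theta$. As in the proof of Proposition 4, its speeds have limiting empirical law $g$ within each type. The desired trades in round two are then $M$-diverse on $Q$ with probability tending to one. These facts do not use thinness. Moreover,
$$\|\bar v-Z\|_{C^1(Q)}\le C\langle s_{h1}\rangle=Cm+o_{\mathbb P}(1)$$
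with probability tending to one, where $C$ depends only on the economy.

Take disjoint small closed balls in $\operatorname{int}Q$ around the points of $\mathcal E$. If $m$ is below a threshold depending only on the economy, $\bar v$ has exactly one zero in each ball and no other zero in $Q$. Also, $\|\bar v(q)\|$ is comparable on $Q$ to the distance from $q$ to these zeros.

By Lemma 2, the mass of (3) is at most $CN^{-n}$, while the $N^{-1/2}$-neighborhood of each zero has mass at least $cN^{-n}$. So, with probability bounded away from zero, $q_2$ lies in such a neighborhood for a ball that does not contain $q^*$. Then $\|q_1-q_2\|\ge2\kappa$ for a fixed $\kappa>0$.

On this event, the argument for (10) shows that $(s_{h1},s_{h2})$ has limiting empirical law $g\otimes g$ within each type. Households with $s_{h1}$ near one come close to $X^h(q_1)$ in round one. Those with $s_{h1}$ near zero and $s_{h2}$ near one come close to $X^h(q_2)$ in round two. Thus $(\ast)$ applies to both prices. Every equilibrium is at distance at least $\kappa$ from one of them, which proves the claim. ∎
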